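\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\Aut}{Aut}

\title{A Short Proof of the Type Size Coding Bound\\ for Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Type Size code compresses an unlabeled Erd\H{o}s--R\'enyi graph without knowing its edge probability $p$. We give a short proof of Iri's third-order bound on the $\epsilon$-coding rate of this code, for all fixed $p,\epsilon\in(0,1)$. The proof combines a first-moment count of automorphisms with Markov's inequality and the Berry--Esseen theorem. It needs no asymptotic enumeration theorem, no Stirling approximation and no volume argument. A few more lines show that, for $p\neq 1/2$, the bound improves by $\frac12\log\binom n2$ bits on graphs with $n$ vertices, and that for all fixed $p,\epsilon\in(0,1)$ the code is within a bounded number of bits of the best code that knows $p$.
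\end{abstract}

\section{Introduction}
When a network is stored or transmitted, the names of its vertices are often irrelevant. The object to be compressed is then an isomorphism class of graphs, also called a \emph{structure}. Choi and Szpankowski \cite{choi} used the asymmetry of Erd\H{o}s--R\'enyi graphs to show that, if the graph is neither too sparse nor too dense, discarding the $n$ labels lowers the entropy by about $\log n!$ bits. See \cite{klps} for other random graph models and \cite{besta} for a survey of algorithms.

In one-to-one coding, codewords must be distinct but may be prefixes of one another. For a known source, the best such code lists the outcomes by decreasing probability \cite{kv}. For an unknown memoryless source, Kosut and Sankar \cite{ks} proposed listing them by increasing type class size, and proved that this Type Size (TS) code has the optimal third-order rate.

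Iri \cite{iri} applied the TS code to structures, taking the number of edges as the type. The main theorem of that paper says that, for fixed $p,\epsilon\in(0,1)$, the codeword of an Erd\H{o}s--R\'enyi structure has length at most
\begin{equation}\label{intro}
\binom n2H(p)+\sigma(p)\sqrt{\binom n2}\,Q^{-1}(\epsilon)-\log n!+\Oh(1)
\end{equation}
with probability at least $1-\epsilon$. Here $H(p)$ and $\sigma^2(p)$ are the entropy and varentropy of one edge indicator. The argument in \cite{iri} is the only earlier one we know. It estimates class sizes in terms of the empirical entropy, using Wright's enumeration of unlabeled graphs \cite{wright}, a Chernoff bound and Stirling's formula. After applying the Berry--Esseen theorem, it sums the class sizes by a volume argument that rests on two Lipschitz lemmas from \cite{ks}.

We prove \eqref{intro} by comparing class sizes with each other. Suppose that $p<1/2$. Near the typical number of edges, each labeled class is larger than the previous one by a factor close to $(1-p)/p>1$. Removing the labels divides each class size by $n!$ and multiplies it by a correction factor that is at least $1$ and has mean very close to $1$. By Markov's inequality, the correction for the observed class is rarely large enough to affect the comparison. It then remains to count the structures with at most a given number of edges, and the same mean bounds that count in one line. The only results we quote are the orbit--stabilizer formula, Markov's inequality and the classical Berry--Esseen theorem.

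Several ingredients are borrowed. Our bound on the mean is the classical sum over permutations, grouped by the number of vertices moved, from the theory of asymmetric and unlabeled graphs \cite{fu,er,ober}. We include its proof. The idea that a binary source pays only one bit for listing sparse and dense outcomes together is due to Kosut and Sankar \cite[Section IV]{ks}. Counting outcomes by a lower bound on their weights is standard in source coding \cite{kv}. Our contribution is the observation that this one mean controls both the order of the TS list and the length of its relevant part.

Section \ref{prelim} fixes notation. Section \ref{ts} defines the code and states the one lemma on class sizes that we need. Section \ref{main} states the theorem and a refinement, Section \ref{proof} proves the theorem, and Section \ref{concl} concludes. The appendices prove the lemma and the refinement, and state the Berry--Esseen bound.

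\section{Preliminaries}\label{prelim}
Fix $p,\epsilon\in(0,1)$, and write $q=1-p$ and $m=\binom n2$. Logarithms are to base $2$. Implied constants, and the meaning of ``$n$ large'', depend only on $p$ and $\epsilon$. Let $Q$ be the upper tail function of the standard normal distribution, and let
\[
H(p)=-p\log p-q\log q,\qquad \sigma(p)=\sqrt{pq}\,\Big|\log\frac qp\Big|.
\]

Let $G$ be the random graph on $\{1,\dots,n\}$ in which each pair is an edge independently with probability $p$. Let $S$ be its structure and $J$ its number of edges. A given labeled graph with $j$ edges has probability
\[
w_j=p^jq^{m-j},\qquad\text{so that}\qquad \Prob(J=j)=\binom mjw_j.
\]

A \emph{code} is an injective map $\phi$ from the structures on $n$ vertices to the finite binary strings. With $\ell$ denoting length, its $\epsilon$-coding rate is
\[
R_n(\epsilon,\phi,p)=\frac1m\min\big\{k\in\mathbb{Z}:\ \Prob\big(\ell(\phi(S))\ge k\big)\le\epsilon\big\}.
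\]

\section{Type Size Code}\label{ts}
\subsection{Type Size Code}
The structures with $j$ edges form a \emph{type class}, whose size we denote by $N_j$. Taking complements of graphs shows that $N_j=N_{m-j}$. A \emph{TS code} lists all structures in nondecreasing order of class size, breaking ties in any way, and gives the $r$th structure the $r$th string of $\emptyset,0,1,00,01,\dots$. That string has length $\lfloor\log r\rfloor$. Hence, if the position of $S$ in the list is at most $M$ with probability at least $1-\epsilon$, then
\begin{equation}\label{position}
mR_n(\epsilon,\phi,p)\le\log M+1.
\end{equation}

\subsection{Type Class Size}
Define the correction factor $a_j$ by
\[
n!\,N_j=a_j\binom mj .
\]

\begin{Lemma}\label{mean}
We have $a_j\ge1$ for all $0\le j\le m$. If $0<p\le1/2$ and $n$ is large, then
\[
\eta_n:=\E[a_J]-1\le 2n^2q^{(n-2)/2}.
\]
\end{Lemma}

The proof is in Appendix \ref{appMean}. We use the second statement only through $\eta_n=o(1/\sqrt m)$.

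\section{Main Result}\label{main}
The following is Theorem 5 of \cite{iri}.

\begin{Theorem}\label{thm}
Fix $p,\epsilon\in(0,1)$. Every TS code $\phi$ satisfies
\[
R_n(\epsilon,\phi,p)\le H(p)+\frac{\sigma(p)}{\sqrt m}\,Q^{-1}(\epsilon)-\frac{\log n!}{m}+\Oh\Big(\frac1{n^2}\Big).
\]
\end{Theorem}

The statement in \cite{iri} does not explicitly exclude $p\in\{0,1\}$. These two values must be excluded, since for them the right side is negative for large $n$.

The method also determines the rate up to $\Oh(1/n^2)$. The next statement is proved in Appendix \ref{appSharp} and is not used in the proof of Theorem \ref{thm}.

\begin{Proposition}\label{sharp}
Fix $p,\epsilon\in(0,1)$ and put
\[
L_n=\begin{cases}
mH(p)+\sigma(p)\sqrt m\,Q^{-1}(\epsilon)-\log n!-\frac12\log m, & p\ne1/2,\\[2pt]
m-\log n!, & p=1/2.
\end{cases}
\]
Every TS code $\phi$ satisfies $mR_n(\epsilon,\phi,p)\le L_n+\Oh(1)$. Every code $\psi$, even one that depends on $p$ and $\epsilon$, satisfies $mR_n(\epsilon,\psi,p)\ge L_n-\Oh(1)$.
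\end{Proposition}

\section{Proof of Theorem}\label{proof}
Let $n$ be large. Complementing the input turns a TS code into another TS code and exchanges $p$ with $q$, so we may assume $p\le1/2$. By Lemma \ref{mean},
\begin{equation}\label{kraft}
n!\sum_{j=0}^m N_jw_j=\E[a_J]\le2 .
\end{equation}
If $p=1/2$, this says that the whole list has at most $2^{m+1}/n!$ entries. Since $H(1/2)=1$ and $\sigma(1/2)=0$, the theorem then follows from \eqref{position}. Assume from now on that $p<1/2$.

\paragraph{The threshold.} With $A$ the constant in the Berry--Esseen bound \eqref{be} of Appendix \ref{appBE}, let
\begin{equation}\label{tdef}
t=\Big\lfloor mp+\sqrt{mpq}\;Q^{-1}\Big(\epsilon-\frac{A+1}{\sqrt m}\Big)\Big\rfloor,
\qquad\text{so that}\qquad
\Prob(J>t)\le\epsilon-\frac1{\sqrt m}.
\end{equation}
As $Q^{-1}$ is differentiable at $\epsilon$, we have $t=mp+\sqrt{mpq}\,Q^{-1}(\epsilon)+\Oh(1)$. Therefore
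\begin{equation}\label{wt}
\log\frac1{w_t}=mH(p)+(t-mp)\log\frac qp=mH(p)+\sigma(p)\sqrt m\,Q^{-1}(\epsilon)+\Oh(1).
\end{equation}

\paragraph{The order of the list.} Fix $\lambda$ with $1<\lambda<q/p$. Markov's inequality, applied to $a_J-1\ge0$, gives $\Prob(a_J>\lambda)\le\eta_n/(\lambda-1)\le1/\sqrt m$. So with probability at least $1-\epsilon$, both $J\le t$ and $a_J\le\lambda$ hold. On this event, every $i$ with $t<i<m-t$ satisfies
\[
n!\,N_J\le\lambda\binom mt<\binom m{t+1}\le\binom mi\le n!\,N_i .
\]
The first and third inequalities use $t<m/2$ and the fact that binomial coefficients increase toward the middle. The second holds because $\binom m{t+1}/\binom mt=(m-t)/(t+1)\to q/p$, and the last because $a_i\ge1$.

Thus $S$, and every structure listed before it, has at most $t$ or at least $m-t$ edges. Since $N_j=N_{m-j}$, the position of $S$ on this event is at most
\[
M=2\sum_{j\le t}N_j .
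\]

\paragraph{The count.} The weights $w_j$ decrease with $j$, so \eqref{kraft} gives $n!\,w_t\sum_{j\le t}N_j\le2$, that is, $M\le4/(n!\,w_t)$. By \eqref{position},
\[
mR_n(\epsilon,\phi,p)\le\log\frac1{w_t}-\log n!+3 .
\]
Substituting \eqref{wt} and dividing by $m$ proves the theorem. \qed

\section{Conclusion and Future Work}\label{concl}
For fixed $p,\epsilon\in(0,1)$, the rate of the TS code on Erd\H{o}s--R\'enyi structures follows from the expected number of automorphisms and the normal approximation to the number of edges. Our constants are not uniform as $p$ approaches $0$, $1/2$ or $1$. It would be interesting to let $p$ vary with $n$. Near $1/2$, this would show how the term $-\frac12\log m$ disappears. For very sparse graphs, automorphisms are typical and Lemma \ref{mean} would need a substitute.

\begin{thebibliography}{99}
\bibitem{choi} Y. Choi and W. Szpankowski, ``Compression of graphical structures: Fundamental limits, algorithms, and experiments,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, pp. 620--638, 2012.
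\bibitem{klps} I. Kontoyiannis, Y. H. Lim, K. Papakonstantinopoulou, and W. Szpankowski, ``Compression and symmetry of small-world graphs and structures,'' arXiv:2007.15981.
\bibitem{besta} M. Besta and T. Hoefler, ``Survey and taxonomy of lossless graph compression and space-efficient graph representations,'' arXiv:1806.01799.
\bibitem{kv} I. Kontoyiannis and S. Verd\'u, ``Optimal lossless data compression: Non-asymptotics and asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 777--795, 2014.
\bibitem{ks} O. Kosut and L. Sankar, ``Asymptotics and non-asymptotics for universal fixed-to-variable source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, pp. 3757--3772, 2017. Section numbers refer to arXiv:1412.4444.
\bibitem{iri} N. Iri, ``Type Size code for compressing Erd\"os-R\'enyi graphs,'' arXiv:2008.11876, 2020.
\bibitem{wright} E. M. Wright, ``Graphs on unlabelled nodes with a given number of edges,'' \emph{Acta Math.}, vol. 126, pp. 1--9, 1971. See also \emph{Bull. Amer. Math. Soc.}, vol. 78, pp. 1032--1034, 1972.
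\bibitem{fu} G. W. Ford and G. E. Uhlenbeck, ``Combinatorial problems in the theory of graphs. IV,'' \emph{Proc. Nat. Acad. Sci. U.S.A.}, vol. 43, pp. 163--167, 1957.
\bibitem{er} P. Erd\H{o}s and A. R\'enyi, ``Asymmetric graphs,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 14, pp. 295--315, 1963.
\bibitem{ober} W. Oberschelp, ``Kombinatorische Anzahlbestimmungen in Relationen,'' \emph{Math. Ann.}, vol. 174, pp. 53--78, 1967.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{mean}}\label{appMean}
By the orbit--stabilizer formula, the isomorphism class of a labeled graph $g$ has $n!/|\Aut g|$ members. Summing $|\Aut g|$ over the labeled graphs with $j$ edges therefore gives $n!\,N_j$. Hence $a_j=\E\big[\,|\Aut G|\ \big|\ J=j\,\big]\ge1$, and
\[
\eta_n=\E|\Aut G|-1=\sum_{\pi\ne\mathrm{id}}\Prob(\pi G=G),
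\]
where $\pi$ ranges over permutations of the vertices.

Suppose that $\pi$ moves exactly $k$ vertices. If $v$ is moved and $u\notin\{v,\pi(v)\}$, then the pair $\{u,v\}$ is moved, because it does not contain $\pi(v)$. Each pair arises in this way at most twice, so at least $k(n-2)/2$ pairs are moved.

The moved pairs split into cycles under $\pi$, and $\pi G=G$ requires each cycle to consist entirely of edges or entirely of non-edges. For a cycle of length $r\ge2$, this has probability $p^r+q^r\le q^{r-1}\le q^{r/2}$, since $p\le q$. Different cycles are independent, so $\Prob(\pi G=G)\le q^{k(n-2)/4}$. At most $n^k$ permutations move exactly $k$ vertices. Thus, once $nq^{(n-2)/4}\le1/2$,
\[
\eta_n\le\sum_{k\ge2}\big(nq^{(n-2)/4}\big)^k\le2n^2q^{(n-2)/2}.
\]
This proves the lemma. \qed

\section{Proof of Proposition \ref{sharp}}\label{appSharp}
Both halves adapt the usual arguments for the logarithmic term of a known memoryless source (see \cite{kv}). By complementation we may assume $p\le1/2$. Let $n$ be large.

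\paragraph{Upper bound.} For $p=1/2$ this is Theorem \ref{thm}. For $p<1/2$, keep $t$ and $M$ from Section \ref{proof} and change only the final count. Since $Q$ is continuous, \eqref{be} implies $\Prob(J=j)\le2A/\sqrt m$ for every $j$. Writing $a_j=(a_j-1)+1$, we get
\[
n!\,w_t\sum_{j\le t}N_j=\sum_{j\le t}a_j\,\Prob(J=j)\Big(\frac pq\Big)^{t-j}
\le\eta_n+\frac{2A}{\sqrt m}\cdot\frac1{1-p/q}=\Oh\Big(\frac1{\sqrt m}\Big).
\]
The upper bound now follows from \eqref{position} and \eqref{wt}.

\paragraph{Lower bound.} Let $k=mR_n(\epsilon,\psi,p)$. Fewer than $2^k$ structures have codewords shorter than $k$, and their total probability is at least $1-\epsilon$. A structure with $j$ edges has probability at most $n!\,w_j$. For $p=1/2$, this gives $1-\epsilon\le2^kn!\,2^{-m}$, as required.

For $p<1/2$, define $s$ by the formula for $t$ in \eqref{tdef}, but with $\epsilon+(A+1)/\sqrt m$ as the argument of $Q^{-1}$. Then $\Prob(J>s)\ge\epsilon+1/\sqrt m$ by \eqref{be}, and so
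\[
\frac1{\sqrt m}\le\Prob\big(J>s,\ \ell(\psi(S))<k\big)\le2^k\,n!\,w_s .
\]
Since $s=t+\Oh(1)$, the expansion \eqref{wt} also holds for $w_s$. Taking logarithms gives $k\ge L_n-\Oh(1)$. \qed

\section{Berry--Esseen Bound}\label{appBE}
\begin{Lemma}[{\cite[Section XVI.5]{feller}}]
If $Z_1,\dots,Z_m$ are i.i.d.\ with mean $0$, variance $1$ and $\rho=\E|Z_1|^3<\infty$, then
\[
\big|\Prob(Z_1+\dots+Z_m>z\sqrt m)-Q(z)\big|\le\frac{3\rho}{\sqrt m}\qquad\text{for all real } z.
\]
\end{Lemma}

The standardized edge indicators have $\rho=(p^2+q^2)/\sqrt{pq}\le1/\sqrt{pq}$. With $A=3/\sqrt{pq}$, we therefore have
\begin{equation}\label{be}
\big|\Prob\big(J>mp+z\sqrt{mpq}\big)-Q(z)\big|\le\frac A{\sqrt m}\qquad\text{for all real } z.
\end{equation}

\end{document}
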